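# GENERALIZED LINEAR PROGRAMMING HAS EXPONENTIAL SMOOTHED COMPLEXITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Generalized linear programming, or Dantzig-Wolfe column generation, is often observed to converge slowly. It is shown that perturbing the data does not in general remove this slowness. For every large $m$ divisible by three, we construct a linear program with $m$ linking constraints, $O(m)$ variables and subproblem constraints, and coefficients bounded by $m^5$. If all coefficients, zeros included, are changed arbitrarily by at most $m^{-15}$, the value of the master problem stays a fixed constant above the optimum for $2^{m/3}$ iterations. The algorithm considered is the classical unstabilized one. It starts from a cheapest vertex of a single subproblem, solves each master exactly, adds one best vertex, and retains all columns. Ties may be broken in any way. Its smoothed complexity is therefore exponential under Gaussian noise of a suitable inverse polynomial size, whereas a simplex method solves the same perturbed problems in an expected polynomial number of pivots.

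## 1. Introduction

The decomposition method of Dantzig and Wolfe [8] alternates between a master linear program, which sets prices on shared resources, and a subproblem, which proposes the best activity at those prices. Viewed in the space of prices, it is Kelley's cutting plane method [12]. Magnanti, Shapiro and Wagner [15] proved that every limit point of its prices is optimal in the Lagrangean dual, whether or not the primal problem is convex. They closed their paper with a warning that in practice the prices move erratically and convergence can be slow. The same difficulties are reported by Orchard-Hays [17] and, decades later, by Lübbecke and Desrosiers [14].

A worst case example does little to account for this experience. The simplex method also has exponential examples (Klee and Minty [13]), yet it performs well. Spielman and Teng [18] offered an explanation: after Gaussian noise of standard deviation $\sigma$ is added to the normalized data of any linear program, a simplex method takes expected time polynomial in the dimensions and $1/\sigma$. One might hope that slow runs of generalized linear programming are equally fragile, particularly since they are commonly blamed on degeneracy, which random perturbation removes.

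We show that they need not be. There is a linear program with $m$ linking constraints and $O(m)$ variables and constraints in all, surrounded by a ball of inverse polynomial radius, such that the algorithm takes at least $2^{m/3}$ iterations on *every* problem in the ball. The objective, the linking constraints and the constraints of the subproblem may all be perturbed. Throughout these iterations the master value exceeds the optimum by a constant, and the lower bounds given by the master's prices fall short of it by a constant. The iteration bound is best possible for problems of these dimensions, apart from the constant in the exponent. The result concerns the unstabilized algorithm with exact master solutions and one new column per iteration, started from a cheapest point of the subproblem.

The difficulty is that a long run requires exponentially small steps, and the perturbation is far larger than these steps. We therefore do not prescribe the columns that will be generated. Instead, the algorithm is made to measure the perturbation and cancel it. The prices reveal the sign of the residual in each row that has not yet been used, and the subproblem answers with a column that pushes all these residuals toward zero. That column is itself perturbed, but its error is multiplied by its weight, and the weights decrease geometrically. The algorithm thus creates its own near degeneracy, and it then runs a binary counter, repeating the cancellation after every carry.

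Section 2 reviews the algorithm. Section 3 defines a model problem and states the lower bound for all problems close to it, and Section 4 gives the proof. Section 5 derives the results for linear and zero-one programs. Section 6 discusses limitations, and an appendix treats the vertices of a perturbed polytope.

Several earlier results are related to ours. The standard exponential example for Kelley's method, due to Nemirovski (see Nesterov [16; Section 3.3.2]), relies on an unfavorable choice among many optimal solutions of the master. The closest result in spirit is that of Christ and Yannakakis [5]. They show that policy iteration can need $2^{\Omega(N^{1/3})}$ iterations on $N$ states under all inverse polynomial perturbations of the *nonzero* data. Bach, Black, Huiberts and Kafer [1] observe that the Klee-Minty example for Bland's rule also survives perturbations that preserve zeros. Black and Xue [4] show that perturbing only an objective does not make parametric linear programming polynomial. When all entries are perturbed, the lower bounds for simplex methods in [2, 11] are polynomial in the dimensions and $1/\sigma$. We know of no earlier superpolynomial smoothed lower bound for generalized linear programming or Kelley's method.

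Two devices in the construction have antecedents. Our counter resembles the enumeration of integer points by lexicographic cuts (Conforti et al. [6]). The correction of errors by signed steps that shrink by a ratio greater than one half is the principle of the beta-encoders of Daubechies et al. [9].

## 2. Review of the Algorithm

We use the notation of [15]. The primal problem is

$$\min f(x)\quad\text{s.t. } g(x)\le 0,\quad x\in X, \tag{2.1}$$

where $X$ is non-empty and compact and $f:X\to R$, $g:X\to R^m$ are continuous. Its dual is

$$d=\sup_{u\ge0}L(u),\qquad L(u)=\min_{x\in X}\{f(x)+ug(x)\}. \tag{2.2}$$

The algorithm begins with a point $x^1$ minimizing $f$ over $X$. At iteration $K$ it solves the master

$$\begin{aligned} d^K=\min\ &\sum_{k=1}^K f(x^k)\lambda_k+M\sum_{j=1}^m\alpha_j\\ \text{s.t. }&\sum_{k=1}^K g(x^k)\lambda_k\le\alpha,\qquad \sum_{k=1}^K\lambda_k=1,\qquad \lambda,\alpha\ge0,\end{aligned} \tag{2.3}$$

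and selects any optimal solution $u^K$ of the LP dual

$$d^K=\max_{0\le u\le M}\ \min_{k\le K}\{f(x^k)+ug(x^k)\}. \tag{2.4}$$

It stops if $L(u^K)\ge d^K$. Otherwise it adds any point $x^{K+1}$ attaining $L(u^K)$. For a finite penalty $M$, this is Kelley's method for maximizing $L$ over $[0,M]^m$, started at $u=0$.

We also allow $M=\infty$, meaning that the artificial variables $\alpha$ are absent. In that case, as long as (2.3) is infeasible, we put $d^K=+\infty$ and apply the phase one procedure of [15; Section 4]. We need only the following property of that procedure. It selects $u\ge0$ with $ug(x^k)>0$ for all $k\le K$, and it adds a minimizer of $ug(x)$ over $X$.

If $X$ is a polytope and $f,g$ are affine, we assume as usual that the subproblem returns vertices [7; Chapter 23]. Then $X$ may be replaced by its vertex set without changing $L$ or $d$.

The symbol $\|\cdot\|$ denotes the $\ell_1$ norm and the matrix norm it induces. All estimates $O(\cdot)$ and $o(\cdot)$ refer to $m\to\infty$ and are uniform in everything else.

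## 3. A Model Problem

Let $n$ be large and $m=3n$. The $m$ rows are arranged in *stages* $k=1,\dots,2n$. Each stage $k$ has a *relay row* $k$, and each even stage also has a *counter row* $k'$. Let $e_j$ be the unit vector of row $j$. Put $h_k=e_k$ for odd $k<2n$, $h_k=e_k+20e_{k'}$ for even $k\le 2n$, and $h_k=0$ for $k>2n$.

The parameters are

$$\gamma=\tfrac35,\quad \theta_k=\frac{\gamma^{k-1}}{100},\quad \varepsilon=m^{-3},\quad s=m^{-4},\quad \delta=m^{-7},\quad P=m^5.$$

Let $\ell$ be the least integer with $\gamma^\ell\le m^{-2}$, and put $\omega=\gamma^\ell$. Thus $\ell=O(\log m)$ and $\gamma m^{-2}<\omega\le m^{-2}$. Let $F_k$ be the set of rows of stages greater than $k+\ell$. Define

$$b=\sum_{k=1}^{\ell}\theta_kh_k,\qquad t=\sum_{k=1}^{2n}\theta_kh_k .$$

Both $\|b\|$ and $\|t\|$ equal $17/80-o(1)$. Each row has a *base cost*,

$$c_k=\frac12-\frac{2n+1-k}{20m},\qquad c_{k'}=\frac12+\frac{2n+1-k}{20m}.$$

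These satisfy

$$\tfrac7{15}\le c_1<c_2<\dots<c_{2n}<c_{(2n)'}<\dots<c_{4'}<c_{2'}\le\tfrac8{15}, \tag{3.1}$$

and any two differ by at least $1/(20m)$.

A *column* is a pair $(c,a)\in R\times R^m$, consisting of a cost and a vector of supplies. The *model columns* are the following.

(i) The *null column* $(0,0)$.

(ii) The *exit column* $(1/m,\,2b)$.

(iii) For each row $j$, the *cap* $(P,\,Pe_j)$.

(iv) For each stage $k$, each set $T$ of counter rows of stages less than $k$, and each $S\subseteq F_k$, the *relay column* with *home row* $k$:

$$\begin{aligned} c&=c_k+(\tfrac32-s)|T|+s|S|,\\ a&=e_k-\omega h_{k+\ell}+\tfrac32\sum_{j\in T}e_j+s\sum_{j\in S}e_j-s\sum_{j\in F_k\setminus S}e_j .\end{aligned}$$

(v) For each even stage $k$ and each $T$ as in (iv), the *counter column* with home row $k'$:

$$c=c_{k'}+(\tfrac32-s)|T|,\qquad a=e_{k'}+\tfrac32\sum_{j\in T}e_j .$$

The model problem is to supply $b$ at least cost by a convex combination of these columns. The exit column nearly solves it, but other columns will look better for a long time. The caps keep prices from rising much above one. A relay column meets the demand in its home row and places a small demand on stage $k+\ell$. Its set $S$ will cancel the perturbation in later rows. The set $T$ will make a column useless once an earlier digit of the counter changes.

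We say that problem (2.1) is *close to the model* if each of the two sets

$$\{(f(x),g(x)):x\in X\},\qquad\{(c,\,b-a):(c,a)\text{ a model column}\}$$

has all its points within distance $\delta$ of the other. No linearity or convexity is assumed, and different columns may be perturbed in unrelated ways.

**Theorem 3.1:** Let $n$ be sufficiently large and let (2.1) be close to the model. Then $|d|\le1/m$, and some convex combination of the vectors $g(x)$ is strictly negative. For every $M\in[2,\infty]$ and every resolution of ties, the algorithm of Section 2 does not stop in its first $2^n$ iterations. At most $m$ of these belong to phase one, and in all the others

$$d^K\ge\tfrac1{11},\qquad L(u^K)\le-\tfrac14 .$$

## 4. Behavior of the Algorithm Near the Model Problem

Every model column except the null column costs at least $1/m$. Hence $(f(x^1),g(x^1))$ is within $\delta$ of $(0,b)$. Put $\tilde b=g(x^1)$, and associate with each $x\in X$ the *actual column*

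$$(c,a)=\big(f(x)-f(x^1),\ g(x^1)-g(x)\big).$$

The first actual column is exactly $(0,0)$, and the master must supply $\tilde b$. We subtract $f(x^1)$ from the objective. This changes $d$, $d^K$ and $L$ by at most $\delta$, which the final estimates will absorb.

Each actual column is within $2\delta$ of a model column, and conversely. Distinct model columns are at least $s$ apart. An actual column therefore has a unique model, from which it takes its name, home row, stage and sets $S,T$.

The *profit* of $(c,a)$ at prices $u$ is $ua-c$. Then $L(u)$ is $u\tilde b$ minus the largest profit of an actual column. The objective in (2.4) is $u\tilde b$ minus the largest profit in the master. For $0\le u\le2$, actual and model profits differ by $O(\delta)$, and a relay or counter column with home row $r$ has profit

$$u_r-c_r+\tfrac32\sum_{j\in T}(u_j-1)+O(m^{-2}). \tag{4.1}$$

A *state* is a pair $(k,Q)$, where $0\le k\le2n$ and $Q$ is a set of counter rows of stages at most $k$. The relay rows $1,\dots,k$ and the rows of $Q$ are *closed*. All other rows are *open*. The state is *final* if every row is closed. Otherwise its *successor* is defined as follows.

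- If $k<2n$, the successor is $(k+1,Q)$.
- If $k=2n$, let $i'$ be the last open counter row. The successor is $(i,Q')$, where $Q'$ consists of $i'$ and the rows of $Q$ of stages less than $i$. We call this step a *carry*.

Starting from $(0,\emptyset)$, the states with $k=2n$ run through all $2^n$ sets $Q$ in binary counting order. At least $2^n$ steps are therefore needed to reach the final state.

A *stack* $W$ for a state is a list of actual columns, one for each closed row and having that row as home. They are ordered by stage, with the relay column first within a stage. The set $T$ of a column of stage $i$ must consist exactly of the open counter rows of stages less than $i$. An initial part of a stack is again a stack, for another state.

Fix vectors $a^j$ with $\|a^j-e_j\|\le2\delta$, one for each row. They will be the supply vectors of the caps, divided by $P$. For a stack $W$ and $y\in R^m$, define $\Phi_W(y)=\sum_j\phi_j(y_j)$, where

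$$\phi_j(z)=\begin{cases}za&\text{if $j$ is the home row of }(c,a)\in W,\\ za^j&\text{if $j$ is open and }z\ge0,\\ ze_j&\text{if $j$ is open and }z<0.\end{cases}$$

In a solution of $\Phi_W(y)=\tilde b$, an open row with $y_j>0$ has a shortage that is met by its cap. An open row with $y_j<0$ has a surplus.

**Lemma 4.1:** The map $\Phi_W$ is a bijection, and

$$\|y-\bar y\|\le2m\,\|\Phi_W(y)-\Phi_W(\bar y)\| .$$

Let $B$ be any matrix whose column $j$ is the supply vector of the stack column when $j$ is closed, and is $a^j$ or $e_j$ when $j$ is open. Then $B$ is invertible and $\|B^{-1}\|\le2m$.

Proof: Let column $r$ of $H$ be $\frac32\sum_{j\in T}e_j$ if $r$ is closed and its stack column has set $T$, and zero if $r$ is open. The sets $T$ contain only open rows, so $H^2=0$. Thus $(I+H)^{-1}=I-H$, which has norm at most $m$.

The map $\Psi=\Phi_W-(I+H)$ has Lipschitz constant at most $21\omega+ms+2\delta=O(m^{-2})$. The equation $\Phi_W(y)=z$ is equivalent to $y=(I-H)(z-\Psi(y))$, whose right side is a contraction in $y$ with constant $O(1/m)$. This gives the bijection and the estimate. The same argument applies to $y\mapsto By$. ||

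Write $y(W)=\Phi_W^{-1}(\tilde b)$. Call $W$ *adapted* if each of its relay columns has the following property. If the column has stage $i$ and $W'$ is the part of $W$ preceding it, then its set $S$ contains every $j\in F_i$ with $y_j(W')>0$ and no $j$ with $y_j(W')<0$.

The next lemma shows that an adapted stack has nearly the intended weights $t_j$, even where these are exponentially smaller than the perturbation.

**Lemma 4.2:** Let $W$ be an adapted stack for $(k,Q)$. Then $y_j(W)=(1+o(1))t_j$ for every closed row, and $y_j(W)>0$ for every row of stage at most $k+\ell$.

Proof: We build $W$ one column at a time and let $y$ denote the current solution. For the empty stack, $\|\Phi_\emptyset(b)-\tilde b\|=O(\delta)$, so initially

$$\|y-b\|=O(m^{-6}). \tag{4.2}$$

Suppose a column with home row $r$ and model supply vector $e_r+v$ is appended. Let $\mu_r$ be the value of $y_r$ just before this step, and suppose $\mu_r>0$. The vector $v$ is supported on rows that remain open after the step. Compare the new map at $y-\mu_rv$ with the old map at $y$. The term of row $r$ changes by $\mu_rv$, with error $O(\delta\mu_r)$. The other terms together change by $-\mu_rv$, with error $O(\delta\mu_r\|v\|)$. Since $\|v\|=O(m)$, Lemma 4.1 gives

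$$y^{\rm new}=y-\mu_rv+E_r,\qquad\|E_r\|=O(m^2\delta\mu_r)=O(m^{-5}\mu_r). \tag{4.3}$$

We prove two assertions by induction along the stack.

(a) If the column with home row $r$ has stage $i$, then $|\mu_r-t_r|\le5im^{-2}t_r$.

(b) Just before relay column $i$ is appended, $|y_j|\le2s\theta_i$ for all $j\in F_{i-1}$.

Assume they hold for the columns appended so far. Then (4.3) applies to each of them. The errors $E_r$ from stages $i$ and later have total norm $O(m^{-5}\theta_i)=o(s\theta_i)$.

Let $j$ be a row of stage $i$, where either $i\le\ell$ or relay column $i-\ell$ has been appended. Let $\nu_j$ be the sum of $\mu_r$ over the appended columns whose set $T$ contains $j$. We claim that

$$|y_j+\tfrac32\nu_j-t_j|\le5im^{-2}t_j . \tag{4.4}$$

If $i\le\ell$, the vectors $v$ affect row $j$ only through the sets $T$. By (4.2) and (4.3), the left side is $O(m^{-5})$. Since $t_j\ge\theta_\ell>m^{-2}/100$, the claim holds.

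If $i>\ell$, put $p=i-\ell$. By (b), $|y_j|\le2s\theta_p$ just before relay column $p$ is appended. That column adds $t_j\mu_p/\theta_p$ to $y_j$, and later vectors $v$ affect row $j$ only through the sets $T$. The errors from stage $p$ onward total at most $s\theta_p$. The left side of (4.4) is therefore at most $5pm^{-2}t_j+3s\theta_p$. Since

$$3s\theta_p=3(s/\omega)\theta_i\le5m^{-2}t_j,$$

the claim holds again.

The home row of the next column lies in none of the sets $T$, so (4.4) gives (a) for that column. Assertion (b) for $i=1$ follows from (4.2). To pass from $i$ to $i+1$, let $j\in F_i$. Before relay column $i$ is appended, $|y_j|\le2s\theta_i$. Because the stack is adapted, that column moves $y_j$ by $s\mu_i=(1+o(1))s\theta_i$ in the direction of zero, or in either direction if $y_j=0$. A counter column of stage $i$ affects row $j$ only through its error term. Hence, at the end of stage $i$,

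$$|y_j|\le(1+o(1))s\theta_i\le\tfrac65s\theta_i=2s\theta_{i+1}.$$

This completes the induction.

Now apply (4.4) to the whole stack. We have $\nu_j=0$ unless $j$ is an open counter row, so only those rows remain to be checked. If such a row has stage $i$, then $t_j=20\theta_i$, whereas

$$\tfrac32\nu_j\le(1+o(1))\,\tfrac32\Big(\frac{\gamma}{1-\gamma}+\frac{20\gamma^2}{1-\gamma^2}\Big)\theta_i=\Big(\frac{153}8+o(1)\Big)\theta_i .$$

Since $153/8<20$, it follows that $y_j>0$. ||

A relay or counter column is *retired* in the state $(k,Q)$ if its set $T$ contains some $j\in Q$ together with all open counter rows preceding $j$. A master is *regular* for the state if it consists of

- the column $(0,0)$;
- an adapted stack $W$ for the state;
- any number of retired actual columns;
- for each row $j$, one cap $(P\kappa_j,Pa^j)$ with $1-2\delta\le\kappa_j\le1+2\varepsilon$.

The caps of a regular master need not be actual columns.

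**Lemma 4.3:** A regular master has value at least $119/1200-o(1)$. Let $u$ be any optimal price vector for it, and let $y=y(W)$. Then no column of the master has positive profit, and

(i) $u_j\le1+O(\varepsilon)$ for every row;

(ii) for an open row, $u_j\ge1-O(\delta)$ if $y_j>0$, and $u_j=0$ if $y_j<0$;

(iii) for a closed row, $u_j=c_j+O(m^{-2})$.

Proof: Give weight $y_j$ to the stack column of each closed row, and weight $y_j/P$ to the cap of each open row with $y_j>0$. By Lemma 4.1, $\|y\|\le2m$. By Lemma 4.2, the weights are positive and sum to at most $17/80+o(1)$. Give the remaining weight to $(0,0)$. This solution is feasible with $\alpha=0$, and it has surplus $-y_j$ in each open row with $y_j<0$.

To prove it optimal, define $u^*$ by requiring zero profit for the stack columns and the caps just used, and $u^*_j=0$ in the remaining open rows. The matrix of these equations is one of the matrices $B$ of Lemma 4.1. Let $\hat u_j$ equal $c_j$ in closed rows, $1$ in open rows with $y_j>0$, and $0$ elsewhere. By Lemma 4.2, $\hat u_j=1$ on the set $T$ of every stack column. By (4.1), $\hat u$ therefore satisfies each equation to within $O(m^{-2})$. Hence $\|u^*-\hat u\|_\infty=O(1/m)$. The components with $\hat u_j=0$ vanish exactly, so $0\le u^*\le2\le M$.

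The cap equations now give $u^*_j=\kappa_j+O(\delta)$ in open rows with $y_j>0$. Substituting in (4.1) gives (iii). Thus $u^*$ satisfies (i)–(iii).

An unused cap has negative profit at $u^*$, because the price of its row is at most $8/15+o(1)$. A retired column has a closed row in its set $T$. By (4.1), its profit is at most

$$\big(1-\tfrac7{15}\big)+\tfrac32\big(\tfrac8{15}-1\big)+o(1)=-\tfrac16+o(1).$$

So no column of the master has positive profit, and both solutions are optimal by complementary slackness.

Any optimal $u$ is complementary to the same primal solution. Since $(0,0)$ has positive weight, the largest profit in the master is zero. The caps then give $(1-2\delta)\|u\|_\infty\le1+2\varepsilon$, which is (i). Columns of positive weight have zero profit and rows with a surplus have zero price, so (ii) and (iii) follow as for $u^*$.

Finally, every row of stage at most $\ell$ has $y_j>0$, and hence has price at least $7/15-o(1)$. The value $u\tilde b$ is therefore at least $\frac7{15}\cdot\frac{17}{80}-o(1)$. ||

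**Lemma 4.4:** Let $u$ be optimal for a regular master whose state is not final. An actual column of largest profit at $u$ has profit at least $7/15-o(1)$. Either it is a cap, or adding it produces a master that is regular for the successor state.

Proof: Let $r$ be the row that the successor newly closes. By (3.1), $r$ has the least base cost among the open rows. By Lemma 4.2, $y_r>0$. Now use (4.1) and Lemma 4.3.

- A column with home row $r$ and $T=\emptyset$ has profit at least $1-c_r-O(m^{-2})\ge7/15-o(1)$.
- A column with another open home row has profit at most $1-c_r-1/(20m)+O(m^{-2})$.
- A null column, or a column with a closed home row, has profit at most $O(m^{-2})$.
- An exit column has profit at most $17/40+o(1)$, and $17/40<7/15$.

Thus a best column is a cap or has home row $r$. Suppose the latter. Its model is within $O(\delta)$ of the largest model profit, and $\delta=o(s)$.

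Putting an eligible row $j$ into $T$ changes the model profit by $\frac32(u_j-1)+s$. Eligible rows have stage at most $k$. By Lemmas 4.2 and 4.3, the change is at least $s/2$ if $j$ is open and at most $-1/2$ if $j$ is closed. So $T$ consists exactly of the eligible open rows.

For a relay column, putting $j$ into $S$ changes the model profit by $s(2u_j-1)$. This is at least $s/2$ if $y_j>0$, and it equals $-s$ if $y_j<0$. So $S$ has the property required of an adapted stack.

If $k<2n$, appending the new column to $W$ gives an adapted stack for the successor. Retired columns stay retired because $Q$ is unchanged.

For a carry with $r=i'$, append the new column to the part of $W$ of stages at most $i$. This is an adapted stack for the successor. Each remaining column of $W$ has in its set $T$ the row $i'$ and all earlier open counter rows, so it becomes retired. Consider last a column already retired by virtue of $j\in Q$. If $j$ precedes $i'$, it stays retired by virtue of $j$. If $j$ follows $i'$, its set $T$ contains $i'$ and all earlier open counter rows, so it is retired by virtue of $i'$. ||

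The algorithm is not given the caps in advance. It remains to show that generating them along the way does not disturb the counter.

**Proof of Theorem 3.1:** Fix a run of the algorithm. If the run ever generates a cap for row $j$, let $Pa^j$ be the supply vector of the first such cap. Otherwise put $a^j=e_j$. *Complete* a master by adding the fictitious cap $(P(1+2\varepsilon),Pa^j)$ for each row that has no cap yet.

We show by induction that, at each iteration $K\le2^n$, the master has at most one cap per row and its completion is regular for a state at most $K-1$ steps from $(0,\emptyset)$. Such a state is not final. The assertion holds for $K=1$. Assume it at iteration $K$. Completion can only lower the value, so Lemma 4.3 gives

$$d^K\ge119/1200-o(1). \tag{4.5}$$

Let $u$ be the vector sent to the subproblem, and let $U=\|u\|_\infty$. Every column other than a cap has $\|a\|=O(m)$, and two actual caps for the same row differ by at most $4\delta$. There are three cases.

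Case 1) The iteration belongs to phase one. Then $U>0$, and some cap has $ua\ge(P-2\delta)U$. The column maximizing $ua$ is therefore a cap. Every actual cap for its row has $ua\ge(P-6\delta)U>u\tilde b$. Every column in the master has $ua<u\tilde b$, so this row had no cap.

Case 2) The vector $u$ solves (2.4) and $U>1+\varepsilon$. Some cap has profit at least $P(U-1)-2\delta U\ge m^2U/2$. Columns other than caps have profit at most $O(mU)$, so the new column is a cap. If the master already held a cap for that row, we would have $d^K\le u\tilde b-m^2U/3<0$, contrary to (4.5). Moreover $L(u)\le U-m^2U/2<-1$.

Case 3) The vector $u$ solves (2.4) and $U\le1+\varepsilon$. The fictitious caps have negative profit, since $(1+2\delta)(1+\varepsilon)<1+2\varepsilon$. Hence $u$ is also optimal for the completed master, and Lemma 4.4 applies. It gives

$$L(u)\le\tfrac{17}{80}-\tfrac7{15}+o(1)=-\tfrac{61}{240}+o(1).$$

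If the new column is not a cap, the state advances by one step. If it is a cap, its row had none, because caps in the master have non-positive profit.

In each case a new cap is the first for its row. It replaces a fictitious cap having the same supply vector, so the completion stays regular for the same state. The algorithm does not stop, and the induction is complete. Case 1 occurs at most $m$ times. The bounds on $d^K$ and $L(u^K)$ follow from $119/1200>1/11$ and $61/240>1/4$.

To estimate $d$, note first that $d\ge L(0)=0$ in the shifted objective. Next give weight $1/2$ to an actual exit column, weight $4\delta/P$ to one actual cap for each row, and the remaining weight to $(0,0)$. The exit column leaves a shortage of at most $2\delta$ in each row, which the caps cover. By weak duality, $d\le1/(2m)+O(m\delta)$. Undoing the shift gives $|d|\le1/m$. Finally, the average of $m$ actual caps, one for each row, supplies strictly more than $\tilde b$ in every row. ||

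The estimate of $L(u)$ in Case 2 holds for every $u\ge0$ with $U>1+\varepsilon$. All optimal dual prices thus lie in $[0,1+\varepsilon]^m$, so the slow convergence is caused neither by large optimal prices nor by an inadequate penalty $M$. In fact the initial prices $u=0$ are already optimal to within $2/m$. Every price vector obtained from (2.4) in the first $2^n$ iterations is much worse.

## 5. Linear and Zero-One Programming Problems

The exponentially many model columns arise from a small linear program. There are $2m+1$ *types* $p$: the exit column, the $m$ caps, and the $m$ home rows. Each type has a *base column*, which for a home row is the model column with $S=T=\emptyset$.

An *option* $o$ is either the inclusion of a counter row $j$ in $T$ or the inclusion of a row $j$ in $S$. These add to a column the *increments* $(\frac32-s,\frac32e_j)$ and $(s,2se_j)$, respectively. Let $J(o)$ be the set of types admitting option $o$, and discard the options for which it is empty. Introduce variables $x_p$ and $x_o$, and define affine functions $f,g$ by

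$$(f(x),\,b-g(x))=\sum_p x_p\,(\text{base column of }p)+\sum_o x_o\,(\text{increment of }o). \tag{5.1}$$

Let $X$ be the polytope

$$x_p\ge0,\qquad\sum_px_p\le1,\qquad0\le x_o\le m^{-9}+\sum_{p\in J(o)}x_p . \tag{5.2}$$

We call its zero-one points *model points*. They are mapped by (5.1) onto the model columns. The term $m^{-9}$ keeps the vertices stable under perturbation.

Problem (2.1) is now a linear program

$$\min cx\quad\text{s.t. } Ax\ge b,\quad x\in X=\{x:Dx\le q\}. \tag{5.3}$$

It has $m$ linking constraints, at most $4m$ variables and at most $5m$ subproblem constraints. Its data are rational numbers with $O(\log m)$ digits and absolute value at most $m^5$.

**Theorem 5.1:** Let $m$ be a sufficiently large multiple of three. Change every entry of $(c,A,b,D,q)$, zero or not, by an arbitrary amount of at most $m^{-15}$. The resulting problem has a feasible point satisfying the linking constraints strictly, and its optimal value lies in $[-1/m,1/m]$. For every $M\in[2,\infty]$ and every resolution of ties, the algorithm of Section 2, with a subproblem returning vertices, does not stop in its first $2^{m/3}$ iterations. Apart from at most $m$ phase one iterations, each of these has $d^K\ge1/11$ and $L(u^K)\le-1/4$.

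Proof: By Lemma A.1, each vertex $x$ of the perturbed polytope is near a model point $\bar x$, and each model point is near a vertex, in the sense that

$$\sum_p|x_p-\bar x_p|=O(m^{-13}),\qquad\sum_o|x_o-\bar x_o|=O(m^{-8}). \tag{5.4}$$

Base columns have norm at most $2m^5$, and increments have norm at most $3$. The images of $x$ and $\bar x$ under (5.1) therefore differ by $O(m^{-8})$. Since $\|x\|=O(m)$, the changes in $c,A,b$ contribute a further $O(m^{-13})$. The perturbed problem, restricted to its vertex set, is thus close to the model. Apply Theorem 3.1, noting that $d$ is the optimal value by linear programming duality. ||

The perturbed polytope has at most $2^{5m}$ vertices, and none is added twice. The number of iterations is therefore $2^{\Theta(m)}$ throughout the neighborhood.

Smoothed analysis requires each row of data to have Euclidean norm at most one before noise is added. Dividing all the data of (5.3) by $m^6$ achieves this. It divides objective values by $m^6$ and leaves the prices and generated points unchanged.

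**Corollary 5.1:** Normalize (5.3) in this way, and add to every entry an independent centered Gaussian variable of standard deviation $\sigma\le m^{-22}$. With probability $1-e^{-\Omega(m^2)}$, the algorithm of Theorem 5.1 takes more than $2^{m/3}$ iterations. In particular, its expected number of iterations is not bounded by any polynomial in the dimensions and $1/\sigma$.

Proof: Each of the $O(m^2)$ Gaussian variables exceeds $m^{-21}$ in absolute value with probability at most $2e^{-m^2/2}$. If none does, Theorem 5.1 applies. For the last assertion take $\sigma=m^{-22}$. ||

By contrast, a shadow vertex simplex method solves any normalized linear program, perturbed in this way, in an expected number of pivots polynomial in the dimensions and $1/\sigma$ [2, 18]. At $\sigma=m^{-22}$, solving the perturbed problem directly takes polynomially many pivots in expectation, while decomposing it takes exponentially many masters.

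In discrete optimization it is customary to hold the set $X$ fixed and perturb only the linear data (Beier and Vöcking [3]). In that setting even noise of unit variance does not give a polynomial bound.

**Corollary 5.2:** For every sufficiently large $m$ divisible by three, there is a problem (2.1) with the following properties. The set $X$ consists of zero-one vectors of dimension at most $4m^{33}$, and linear functions can be minimized over it in polynomial time. The functions $f,g$ are affine, with the coefficients of all variables in $[-1,1]$. If $X$ is held fixed and independent standard Gaussian variables are added to all these coefficients and to the right hand sides, then with probability $1-e^{-\Omega(m^2)}$ the algorithm of Section 2 takes more than $2^{m/3}$ iterations, for every $M\in[2,\infty]$.

Proof: Take the model points and repeat each coordinate $R=m^{32}$ times. Give each copy the original coefficients divided by $P$, and use the right hand side $Rb/P$. A linear function is minimized by comparing the zero vector with each type, the options of a type being chosen independently.

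Multiply the perturbed $f$ and $g$ by $P/R$, which does not affect the run, and collect the copies. We recover (5.1) with Gaussian errors of standard deviation at most $P/\sqrt R=m^{-11}$. With the stated probability, all $O(m^2)$ errors are at most $m^{-10}$ in absolute value. Each column then moves by $O(m^{-8})$, and Theorem 3.1 applies. ||

## 6. Concluding Remarks

Generalized linear programming solves the dual of each problem constructed here, but it takes exponentially long to do so. The failure persists when all columns are retained, when the linking constraints can be satisfied strictly, and under any rule for choosing among optimal prices. The reason is that the prices carry enough information about a perturbation for the subproblem to undo it.

The result has several limits. The problems are specially constructed, and no claim is made about a particular application such as cutting stock. We have not optimized the powers of $m$, and substantially larger perturbations of (5.3) are not covered. The masters are solved exactly, and their weights become as small as a constant times $(3/5)^{2m/3}$, so the proof does not apply to a code with a fixed feasibility tolerance. Nor does it apply when several columns are added at once, or when prices are stabilized as in du Merle et al. [10] or Wentges [19]. Whether these inexpensive forms of stabilization have polynomial smoothed complexity is a natural next question.

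## Appendix A

**Lemma A.1:** Let $\tilde X$ be obtained by changing each coefficient and right hand side of (5.2), zeros included, by at most $\rho=m^{-15}$. For large $m$, $\tilde X$ is a non-empty polytope on which $\|x\|=O(m)$. Each vertex $x$ satisfies (5.4) for some model point $\bar x$, and each model point satisfies (5.4) for some vertex.

Proof: Let $x\in\tilde X$ and put $\xi=\rho(1+\|x\|)$. The original and perturbed slacks of each constraint differ at $x$ by at most $\xi$. Hence $\sum_p|x_p|\le1+O(m\xi)$ and $|x_o|\le2+O(m\xi)$. Summing gives

$$\|x\|\le O(m)+O(m^2\rho)(1+\|x\|).$$

Therefore $\|x\|=O(m)$ and $\xi=O(m^{-14})$.

Now let $x$ be a vertex. The original slacks of the constraints $x_p\ge0$ and $\sum_px_p\le1$ sum to one, so their perturbed versions cannot all be tight. The original slacks of the two constraints on $x_o$ sum to at least $m^{-9}-O(m\xi)>2\xi$, so their perturbed versions cannot both be tight.

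A vertex has at least as many tight constraints as there are variables. Thus all but one constraint of the first group are tight, and so is one from each pair. It follows that $(x_p)$ is within $O(m\xi)$ of zero or of a unit vector. Call that vector $(\bar x_p)$. Each $x_o$ is then within $m^{-9}+O(m\xi)$ of $0$ or of $\sum_{p\in J(o)}\bar x_p$. This determines a model point satisfying (5.4).

Conversely, let $\bar x$ be a model point. The point $x^0$ with $x^0_p=1/(4m)$ and $x^0_o=1/(8m)$ has slack at least $1/(8m)$ in every constraint of (5.2). With $\beta=40m^2\rho$, the point $(1-\beta)\bar x+\beta x^0$ has all slacks at least $5m\rho$ and norm at most $4m$. It therefore belongs to $\tilde X$, and it is within $o(1)$ of $\bar x$.

Choose a vertex of $\tilde X$ maximizing $\sum_j(2\bar x_j-1)x_j$. The model point near this vertex has value within $o(1)$ of the value at $\bar x$, or larger. Every zero-one vector other than $\bar x$ has value smaller by at least one. That model point is therefore $\bar x$. ||
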